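# A Simpler Proof that Model Randomization Does Not Prevent Halfspace Extraction

Claude

*Autonomous unpublished manuscript*

## Abstract

A server that sells predictions may randomize its answers to keep its model from being copied. Chandrasekaran, Chaudhuri, Giacomelli, Jha and Yan showed that this fails for halfspaces, even if the server draws new Gaussian weights for each query. An adversary recovers the model by averaging labeled random points, and detects when it has badly underestimated the noise. We give a short, self-contained proof of this result with the original constants. The proof consists of (a) one Taylor bound for the mean of the average, and (b) one convexity bound for its deviation. It also removes a factor $\log d$ from the query complexity, and shows that an accepted output is accurate whatever the true noise level is.

## 1 Introduction

In Machine Learning-as-a-Service (MLaaS), a client pays to query a model whose parameters are secret. A dishonest client can use the answers to learn a copy of the model. Chandrasekaran et al. [3] formalized such *model extraction* attacks and proved two negative results about defenses.

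The first says that noise bounded away from $1/2$ can be removed by repeating queries, and is a standard amplification argument. The second supports their "no free lunch" conclusion and takes up most of their proofs, so we treat it as the main theorem. It concerns the defense of Alabdulmohsin et al. [1], whose error probability approaches $1/2$ near the decision boundary. The theorem gives three guarantees for a passive attack on this defense. Our contributions are as follows.

**Three guarantees from one inequality.** The proof in [3] works one coordinate at a time. It uses the density of a spherical coordinate, Beta function estimates, a truncation, two concentration inequalities, and a union bound. We show that the adversary's average lies in a small ball around a multiple of the secret vector. All three guarantees then follow from the triangle inequality.

**No special functions, no quoted tail bounds.** Apart from symmetry, we use only two moments of a random point on the sphere. The one tail bound we need is proved in a few lines.

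**A stronger conclusion.** The factor $\ln(2d/\delta)$ in the query complexity becomes $\ln(2/\delta)$. Accuracy follows from the attack's own acceptance test, so it also holds at the intermediate noise levels that [3] does not cover.

*Paper structure.* Section 2 fixes the setting, and Section 3 states the results. Section 4 compares the proofs, Section 5 credits earlier work, and Section 6 concludes. Complete proofs are in Appendix A.

## 2 Model Extraction

We follow the framework of [3]. A server holds a model $f^*$ from a public class $\mathcal F$, and a function $\mathrm{Err}$ measures distance from $f^*$. Throughout, $\varepsilon,\delta\in(0,1)$, as in [3].

**Definition 1 (Extraction attack).** An *$\varepsilon$-extraction attack* with complexity $q$ and confidence $\gamma$ makes at most $q$ queries and, with probability at least $\gamma$, outputs $\hat f$ satisfying $\mathrm{Err}(\hat f)\le\varepsilon$.

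A *query synthesis learner* with complexity $q(\varepsilon,\delta)$ does this with confidence $1-\delta$ when every answer is correct. It may choose its queries adaptively.

**Example 1 (Halfspaces).** The model is $f^*(x)=\mathrm{sign}\langle\mu,x\rangle$, where $\mu$ lies on the unit sphere $\mathbb S^{d-1}\subset\mathbb R^d$. The error of an estimate $\hat w$ is the Euclidean distance $\|\hat w-\mu\|$.

## 3 Defense Strategies

A defense replaces $f^*(x)$ by a random answer, using fresh randomness for every query. Let $\rho$ be the supremum over $x$ of the probability that the answer to $x$ is wrong.

### 3.1 Data-independent randomization

Flipping labels at a fixed rate below $1/2$ gives little protection. The same is true of any defense with $\rho<1/2$.

**Proposition 1** ([3, Section 5]). *Suppose that $\mathcal F$ has a query synthesis learner with complexity $q=q(\varepsilon,\delta)\ge1$, and that $\rho<1/2$. Then there is an $\varepsilon$-extraction attack on the defended server with confidence $1-2\delta$ and complexity at most*
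$$\frac{8}{(1-2\rho)^2}\,q\ln\frac q\delta .$$

For completeness, Appendix A.1.1 proves this by a textbook counting argument that needs no Chernoff bound. We claim no novelty for that argument.

### 3.2 Data-dependent randomization

Fix $\mu\in\mathbb S^{d-1}$ and $\sigma\ge0$. On query $x$, the server draws a new $w\sim N(\mu,\sigma^2I)$ and returns $y=\mathrm{sign}\langle w,x\rangle$. If $\sigma>0$, a nonzero query orthogonal to $\mu$ is answered by a fair coin, so Proposition 1 does not apply. The attack of [3] is as follows.

> **Algorithm 1** (Averaging attack [3]).
> **Input:** a guess $\hat\sigma\ge1/\sqrt d$ for the noise level, and $\varepsilon,\delta$.
>
> 1. Set $m=\left\lceil\frac{(15\pi)^2}{\varepsilon^2}\,d\max(1,d\hat\sigma^2)\ln\frac{2d}\delta\right\rceil$.
> 2. Query independent uniform points $x_1,\dots,x_m\in\mathbb S^{d-1}$, and receive $y_1,\dots,y_m$.
> 3. Set $v=\frac1m\sum_{i=1}^m y_ix_i$.
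> 4. If $\|v\|\ge\frac1{12d\hat\sigma}$, output $\hat w=v/\|v\|$. Otherwise output FAIL.

The pseudocode in [3] omits the factor $1/m$ in step 3, but the analysis there includes it. That analysis [3, Appendix A.1.2] proves that each of the following holds with probability at least $1-\delta$.

- **(G1)** If $\sigma\le\hat\sigma$, then $\|\hat w-\mu\|\le\varepsilon$.
- **(G2)** If $\sigma\le\hat\sigma$ and $\hat\sigma\ge1/\sqrt d$, then $\|v\|\ge\frac1{12d\hat\sigma}$.
- **(G3)** If $\sigma\ge20\hat\sigma\ge1/\sqrt d$, then $\|v\|\le\frac1{\sqrt{148}\,d\hat\sigma}$.

We prove the following form of this result.

**Theorem 1.** *Let $\hat\sigma>0$, $s=\max(\hat\sigma,1/\sqrt d)$ and $u=1/(ds)$. Form $v$ as in steps 2 and 3, using any number of queries*
$$m\ge\frac{1800}{\varepsilon^2u^2}\ln\frac2\delta .$$
*For every $\sigma\ge0$, with probability at least $1-\delta$, all of the following hold.*

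*(a) If $\|v\|\ge u/12$, then $\hat w=v/\|v\|$ satisfies $\|\hat w-\mu\|\le\varepsilon$.*

*(b) If $\sigma\le\hat\sigma$, then $\|v\|\ge u/4$.*

*(c) If $\sigma\ge20\hat\sigma$, then $\|v\|\le\frac1{13d\hat\sigma}$.*

The proof is in Appendix A.1.2.

**Remark 1 (The original guarantees).** We have $u^{-2}=d\max(1,d\hat\sigma^2)$ and $(15\pi)^2>1800$, so Theorem 1 applies to the $m$ of step 1. Parts (a) and (b) give (G1). Part (b) gives (G2), since $u=1/(d\hat\sigma)$ when $\hat\sigma\ge1/\sqrt d$. Part (c) gives (G3), since $13^2>148$.

**Remark 2 (Unknown noise level).** For $j=0,1,2,\dots$, run Algorithm 1 with $\hat\sigma=2^j/\sqrt d$ and with $\delta/2^{j+1}$ in place of $\delta$, until a vector is output. With probability at least $1-\delta$, the conclusions of Theorem 1 hold in every run. By (b), the search then stops no later than the first guess with $\hat\sigma\ge\sigma$. By (a), its output has error at most $\varepsilon$, even if it stops earlier.

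## 4 Discussion

### 4.1 Comparison of the Proofs

| Step | Proof in [3] | Present proof |
|---|---|---|
| Input about the sphere | Coordinate density and Beta function bounds | Second and fourth moments |
| Mean of $v$ | A truncated integral for the lower bound, another integral for the upper bound | One two-sided Taylor bound |
| Deviation of $v$ | Three lemmas, using Bernstein and Chernoff bounds, and a union bound over coordinates | One convexity argument, given in full |
| Conclusions | Three separate probability estimates | The triangle inequality on one event |

Monotonicity is what makes a Taylor bound sufficient. The length of $\mathbb E v$ decreases as $\sigma$ grows, so we need to bound it from below only at $\sigma=s\ge1/\sqrt d$. At that noise level, the linear term of the Gaussian distribution function already gives the length to within a factor of two. Small noise therefore needs no separate treatment.

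### 4.2 Limitations

Like the analysis in [3], ours assumes a homogeneous halfspace and covariance $\sigma^2I$. The defense of [1] permits other covariances, for which $\mathbb E v$ need not be parallel to $\mu$. We do not claim that averaging is the most query-efficient attack.

## 5 Related Work

*1. Averaging:* The averaging algorithm is due to Servedio [12], who analyzed it on the sphere under monotonic noise. Apart from [3], the closest analysis we know is that of Plan, Vershynin and Yudovina [11]. We share their outline: identify the mean as a multiple of the target, bound the Euclidean deviation, and normalize. Their Proposition 1.1 gives the mean squared error for Gaussian queries, and they prove a high-probability result separately. Algorithm 1 also requires spherical queries, explicit constants and an analysis of the length test, which our two lemmas supply. Hsu and Mazumdar [5] discuss when averaging is optimal for logistic noise. Chen and Mazumdar [2] use the average to estimate the signal-to-noise ratio in that model.

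*2. Vector inequalities:* Dimension-free tail bounds are classical [7, 10]. Lemma 2 is a special case of an inequality of Pinelis [10], and we take the potential $\cosh\|\cdot\|$ from his proof. That proof and its simplification by Luo [8] estimate second derivatives of the potential. We instead apply Hoeffding's chord argument [4] to the squared norm, a shortcut that may well be folklore. Inequality (3) below is due to Massera and Schäffer [9].

*3. Repeated queries:* Kääriäinen [6] used repetition to remove noise in active learning. The counting argument for Proposition 1 is the usual amplification argument for randomized algorithms, as presented by Sipser [13].

## 6 Conclusions

The guarantees for the averaging attack follow from two moments of the sphere and the convexity of $z\mapsto\cosh\sqrt z$. This argument also shows that the attack needs fewer queries than stated in [3], and no prior bound on the noise.

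## A Appendix

### A.1 Proofs

#### A.1.1 Proof of Proposition 1

*Proof.* We may assume $\delta<1/2$, since otherwise there is nothing to prove. Put $c=1-2\rho$ and
$$r=\lceil2c^{-2}\ln(q/\delta)\rceil\le4c^{-2}\ln(q/\delta).$$
Run the learner, sending each of its queries to the server $r$ times and giving it the most frequent answer. This uses at most $qr$ queries, which is within the budget.

Condition on the past, and let $p\le\rho$ be the probability of a wrong answer to the current query. A wrong vote requires $k\ge r/2$ wrong answers. Since $p\le1-p$, each such pattern of right and wrong answers has probability $p^k(1-p)^{r-k}\le(p(1-p))^{r/2}$. There are at most $2^r$ patterns, so the vote is wrong with probability at most
$$(4p(1-p))^{r/2}\le(1-c^2)^{r/2}\le e^{-rc^2/2}\le\delta/q .$$
Hence all votes are right except with probability $\delta$. In that case the run agrees with the noiseless run that uses the same coins. The noiseless run fails with probability at most $\delta$, so the attack fails with probability at most $2\delta$. ∎

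#### A.1.2 Proof of Theorem 1

The first lemma locates the mean of $v$. The second shows that $v$ stays close to it.

**Notation.** Choose coordinates so that $\mu=(1,0,\dots,0)$. Let $x$ be uniform on $\mathbb S^{d-1}$, let $t$ be its first coordinate, and let $y$ be the server's answer to $x$.

**Fact 1.** $\mathbb E t^2=1/d$ *and* $\mathbb E t^4\le3/d^2$.

*Proof.* A standard Gaussian vector can be written as $Rx$, where its length $R$ is independent of $x$ and $\mathbb E R^2=d$. Its first coordinate $Rt$ is standard normal. Thus $1=d\,\mathbb E t^2$ and $3=\mathbb E R^4\,\mathbb E t^4\ge d^2\,\mathbb E t^4$. ∎

**Lemma 1.** *We have $\mathbb E[yx]=\alpha(\sigma)\mu$, where $\alpha$ is a nonincreasing function with values in $(0,1]$. For $\sigma>0$,*
$$\sqrt{\frac2\pi}\,\frac1{d\sigma}\Big(1-\frac1{2d\sigma^2}\Big)\le\alpha(\sigma)\le\sqrt{\frac2\pi}\,\frac1{d\sigma}.$$

*Proof.* Given $x$, the score $\langle w,x\rangle$ has law $N(t,\sigma^2)$. We may therefore write $y=\mathrm{sign}(t+\sigma g)$, with $g$ standard normal and independent of $x$. Negating the last $d-1$ coordinates of $x$ preserves its law and leaves $y$ unchanged. So these coordinates of $\mathbb E[yx]$ vanish.

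If $\sigma|g|<|t|$, then $yt=|t|$. If $\sigma|g|>|t|$, then $yt=t\,\mathrm{sign}(g)$, whose contribution to the mean cancels under $g\mapsto-g$. Equality has probability zero. Hence
$$\alpha(\sigma)=\mathbb E[yt]=\mathbb E\big[\,|t|\,\mathbf 1\{\sigma|g|<|t|\}\big],$$
which is nonincreasing in $\sigma$ and lies in $(0,1]$. For $\sigma>0$, integrating over $g$ gives
$$\alpha(\sigma)=\sqrt{\frac2\pi}\;\mathbb E\Big[|t|\int_0^{|t|/\sigma}e^{-z^2/2}\,dz\Big].$$
Since $1-z^2/2\le e^{-z^2/2}\le1$, the quantity in brackets lies between $t^2/\sigma-t^4/(6\sigma^3)$ and $t^2/\sigma$. Now apply Fact 1. ∎

**Lemma 2.** *Let $b,\eta>0$, and let $Z_1,\dots,Z_m$ be independent mean-zero random vectors in $\mathbb R^d$ with $\|Z_i\|\le b$. Their sum $S$ satisfies*
$$\Pr\big[\|S\|\ge mb\eta\big]\le2e^{-m\eta^2/2}.$$

*Proof.* By rescaling the vectors, we may assume $b=\eta$. Fix a vector $p$ and let $a=\|p\|$. Write $\langle p,Z_i\rangle=ab\theta$, taking $\theta=0$ if $p=0$. Then $|\theta|\le1$, $\mathbb E\theta=0$, and
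$$\|p+Z_i\|^2\le a^2+2ab\theta+b^2=\frac{1+\theta}2(a+b)^2+\frac{1-\theta}2(a-b)^2 .$$
The function $\cosh\sqrt z=\sum_{k\ge0}z^k/(2k)!$ is increasing and convex on $[0,\infty)$. Applying it and taking expectations gives
$$\mathbb E\cosh\|p+Z_i\|\le\frac{\cosh(a+b)+\cosh(a-b)}2=\cosh\|p\|\cdot\cosh b. \tag{1}$$
Apply (1) conditionally on each successive partial sum. This yields $\mathbb E\cosh\|S\|\le(\cosh\eta)^m\le e^{m\eta^2/2}$. By Markov's inequality,
$$\Pr\big[\|S\|\ge m\eta^2\big]\le\frac{e^{m\eta^2/2}}{\cosh(m\eta^2)}\le2e^{-m\eta^2/2}.\qquad∎$$

*Proof (of Theorem 1).* Write $\alpha=\alpha(\sigma)$, and note that $u\le1$ and $u\le1/(d\hat\sigma)$. Apply Lemma 2 to $Z_i=y_ix_i-\alpha\mu$, with $b=1+\alpha$ and $\eta=\varepsilon u/30$. Since $m\eta^2/2\ge\ln(2/\delta)$, with probability at least $1-\delta$ we have
$$\big|\,\|v\|-\alpha\,\big|\le\|v-\alpha\mu\|\le(1+\alpha)\frac{\varepsilon u}{30}. \tag{2}$$
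We deduce all three parts from (2).

(a) Let $M=\max(\|v\|,\alpha)$, so that $M\ge u/12$. Stretching the shorter of $v$ and $\alpha\mu$ to length $M$ moves it by $|\,\|v\|-\alpha\,|$. Therefore
$$\|M\hat w-M\mu\|\le\big|\,\|v\|-\alpha\,\big|+\|v-\alpha\mu\|\le2\|v-\alpha\mu\|. \tag{3}$$
Dividing by $M$ and using (2) gives
$$\|\hat w-\mu\|\le\frac\varepsilon{15}\Big(\frac uM+\frac{u\alpha}M\Big)\le\frac\varepsilon{15}(12+1)<\varepsilon .$$

(b) Here $\sigma\le s$ and $ds^2\ge1$, so Lemma 1 gives $\alpha\ge\alpha(s)\ge u/\sqrt{2\pi}>u/3$. Since $\alpha\le1$, inequality (2) gives $\|v\|\ge u/3-u/15>u/4$.

(c) Since $\sqrt{2/\pi}<4/5$ and $\sigma\ge20\hat\sigma$, Lemma 1 gives $\alpha\le1/(25d\hat\sigma)$. By (2),
$$\|v\|\le\frac{31}{30}\,\alpha+\frac u{30}\le\Big(\frac{31}{750}+\frac{25}{750}\Big)\frac1{d\hat\sigma}<\frac1{13d\hat\sigma}.\qquad∎$$
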